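# The Exact Cost of Standard Deviation Weights in the Weighted Elastic Net for a Gaussian Field Model of Mass Spectrometry Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** In imaging mass spectrometry (IMS), biomarkers must be told apart from ions that merely follow the tissue structure. The weighted elastic net (WEN) of Hong and Zhang does this by weighting each $m/z$ channel with its standard deviation over the cancer area. We find the contrast this method needs in order to select exactly the $s$ biomarkers among $p$ channels. Tissue structure is modeled by independent copies of a Gaussian field whose eigenvalues decay like $i^{-1-2a}$, damped by a factor $h\le1$ in the biomarker channels. We assume that the contrast cannot be estimated without error, that the pixels are fine enough, that $s\le p/2$ exceeds every power of $\log p$, and that the contrast and $1/h$ are at most polylogarithmic. The tuning is the best among all fits that do not nearly interpolate the labels.

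The threshold is an explicit constant times $h\sqrt{\log s}\,(\log p)^{a+1/2}$. For fixed $h$, this exceeds the threshold of the unweighted elastic net by an unbounded factor, and no nondecreasing function of the standard deviation improves on equal weights. Removing a spatial trend before computing the standard deviation lowers the threshold to order $h\sqrt{\log p}$, with the best constant possible for a scale-invariant procedure.

**Key words:** biomarker selection, weighted elastic net, Gaussian random field, small ball probability, sharp threshold

**AMS subject classification:** 62J07, 62H35, 60G15, 62P10

## 1. Introduction

An IMS experiment produces one image of a tissue section for each of a great many $m/z$ values. A few of these images differ between the cancer area and the normal area because of the disease. Many others differ because the two areas contain different anatomical structures. A selection method has to keep the first kind and discard the second.

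Hong and Zhang [9] argued that a true biomarker should be nearly constant across the cancer area, while a structural ion should vary. Their WEN model therefore penalizes each channel according to its standard deviation over that area. They proved a sign recovery theorem for fixed weights and reported good results on mouse brain data. Their analysis leaves open how much this particular choice of weights gains, and how far it can be improved.

We answer both questions in a model where the structure images are independent Gaussian random fields. A spatially correlated image has few effective degrees of freedom, however many pixels are recorded. Among many structural channels, some are nearly flat on the cancer area by accident and receive very small penalties. Among many biomarkers, some receive large penalties. We prove that tuning cannot compensate for these two effects, and we compute their cost, including the constant. We then construct weights that remove the cost entirely. The results are asymptotic and hold under assumptions (A1)–(A3) below. They concern the existence of good tuning parameters, and we do not analyze cross validation.

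Section 2 reviews the WEN model and earlier work. Section 3 introduces the image model, develops the lower and upper bounds, and proves the main result, Theorem 4. Section 4 gives the modified algorithm and applies the theorem to Matérn fields.

## 2. Penalized Selection Models

Let $y$ be the response and $x_1,\dots,x_p$ the predictors, observed at $n$ pixels. We write $\langle f,g\rangle=n^{-1}\sum_i f_ig_i$ and denote the corresponding norm by $\|\cdot\|$. Given weights $w_j>0$, the WEN minimizes

$$\frac12\Big\|y-\sum_j\beta_jx_j\Big\|^2+\lambda_1\sum_jw_j|\beta_j|+\frac{\lambda_2}2\sum_jw_j^2\beta_j^2,\qquad \lambda_1>0,\ \lambda_2\ge0. \tag{2.1}$$

Equal weights give the elastic net [21].

For a true support $S$, Theorem 2 of [9] asks for a signal at least proportional to $\max_{j\in S}w_j/\min_{j\notin S}w_j$. That theorem concerns a linear model with a fixed design, fixed weights and independent errors. In the application of [9], however, $y$ is a vector of labels $\pm1$ and the weights are computed from the labeled images. We study this second setting and find that the same ratio governs the exact threshold.

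Wainwright [17] found the sharp threshold for Lasso sign recovery under a standard Gaussian design, and Chaabouni and Gamarnik [5] treated observations of mixed quality. Jia and Yu [11] studied the elastic net, and Kolar and Liu [12] studied two-class problems. These results assume independent observations. Conditions for selection with weighted $\ell_1$ penalties appear in [16] and [20], and for weights from univariate fits in [6].

For dependent observations, the closest works are those of Allen and Tibshirani [1] and Hornstein et al. [10]. They estimate the covariance between observations from many features, and then use it for decorrelation or generalized least squares. Müller and Watson [14] studied studentized means under spatial correlation. The danger of accidentally small standard deviations is familiar in genomics and motivates the offset in SAM [15]. We know of no earlier sharp selection threshold for (2.1), weighted or not, under the dependence considered here.

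Several ingredients of our proofs are borrowed. The counting of reflections in Lemma 2 is in the spirit of Wendel [18]. The auxiliary problem in Lemma 3 is a version of Capon's minimum variance filter [3] with diagonal loading [4]. The small ball estimate is classical [13], and so is the limit $\sqrt{2\log p}+\sqrt{2\log s}$ for selection among independent normal means; see [8].

## 3. Weighted Elastic Net under Tissue Structure

Let the observed region $\Omega$ consist of a cancer area $A$ and a normal area, both of positive area. Set $y=1$ on $A$ and $y=-1$ elsewhere. We give each of $L^2(\Omega)$ and $L^2(A)$ its normalized area measure, so that $\|y\|=1$. Let $\operatorname{sd}(f)$ be the distance in $L^2(A)$ from $f|_A$ to the constants.

The region is divided into $n$ pixels of equal area, each inside or outside $A$. Let $\Pi$ be the orthogonal projection that averages over each pixel. Let $\xi_1,\dots,\xi_p$ be independent copies of a mean zero Gaussian element $\xi$ of $L^2(\Omega)$. For a set $S$ of $s$ *markers*, the observed images are

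$$x_j=\pm\mu y+h\,\Pi\xi_j\quad(j\in S),\qquad x_j=\Pi\xi_j\quad(j\notin S). \tag{3.1}$$

The channels outside $S$ are called *nulls*. The number $\mu>0$ is the contrast. The factor $h\in(0,1]$ expresses the premise of [9] that markers are more homogeneous than nulls. The model has no additional white measurement noise.

The region and the law of $\xi$ are fixed, while $n,s,\mu,h$ may depend on $p\to\infty$. With $L=\log p$, our assumptions are as follows.

**(A1)** $\sigma^2:=\inf\{\operatorname{Var}\langle\xi,v\rangle:\langle y,v\rangle=1\}>0$.

**(A2)** The covariance eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ of $\xi|_A$ minus its average over $A$ satisfy $\kappa_i\sim\kappa\, i^{-1-2a}$ for some $\kappa,a>0$.

**(A3)** We have $s\le p/2$ and $\log s/\log L\to\infty$. Both $\mu$ and $1/h$ are at most $L^{O(1)}$. The pixel error satisfies
$$e_n:=(E\|\xi-\Pi\xi\|^2)^{1/2}=o(L^{-a-1/2}).$$

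Weights $w_j=F(x_j)$ are *admissible* if they are almost surely positive and the measurable function $F$ satisfies $F(-x)=F(x)=F(x+ty)$ for all real $t$. The weights of [9] are $d_j=\operatorname{sd}(x_j)$, and they are admissible. By symmetry we take every sign in (3.1) to be positive.

A minimizer $\hat\beta$ of (2.1) is *correct* if it is positive on $S$ and zero elsewhere. Put $r=y-\sum_j\hat\beta_jx_j$. A vector with this sign pattern is a minimizer exactly when it satisfies the Karush–Kuhn–Tucker conditions

$$\langle x_j,r\rangle=\lambda_1w_j+\lambda_2w_j^2\hat\beta_j\quad(j\in S),\qquad|\langle x_j,r\rangle|\le\lambda_1w_j\quad(j\notin S). \tag{3.2}$$

Let $\mathcal R(\delta)$ be the event that some pair $(\lambda_1,\lambda_2)$ has a correct minimizer with $\|r\|\ge\delta$. The pair may depend on the data and on $S$. We study $\mathcal R=\mathcal R(e^{-L^2})$. Remark 5 shows that the restriction on $r$ has no effect when the pixels are sufficiently fine.

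We first split each image into a contrast estimate and a symmetric remainder. Let $\sigma Z$ be the element of least variance in the closure of the affine space $\{\langle\xi,v\rangle:\langle y,v\rangle=1\}$. Then $Z$ is standard normal, and orthogonality gives $E[Z\langle\xi,v\rangle]=\sigma\langle y,v\rangle$ for all $v$. Hence $\zeta=\xi-\sigma Zy$ is independent of $Z$, and

$$\inf\{\operatorname{Var}\langle\zeta,v\rangle:\langle y,v\rangle=1\}=0. \tag{3.3}$$

Applying this to each channel gives $x_j=m_jy+u_j$, where

$$(m_j,u_j)=\begin{cases}(\mu+h\sigma Z_j,\ h\Pi\zeta_j),&j\in S,\\(\sigma Z_j,\ \Pi\zeta_j),&j\notin S.\end{cases}$$

We shall show that the best tuned WEN behaves like a ranking of the ratios $m_j/w_j$. The first lemma lets us treat all tuning parameters at once. Throughout, $C$ denotes an absolute constant.

**Lemma 1.** *Fix at most $p$ predictors with positive weights, where $p\ge2$, and minimize (2.1) over nonnegative coefficients. For $0<\eta\le1$, the residuals obtained from all pairs $(\lambda_1,\lambda_2)$ can be covered by $C\eta^{-4}\log p$ sets of diameter at most $\eta$.*

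*Proof.* Let $W$ be the diagonal matrix of weights, and let $\beta$ be a minimizer with residual $r$. Then $\beta$ minimizes the squared error on the convex set
$$\{\tilde\beta\ge0:\ \|W\tilde\beta\|_1\le\|W\beta\|_1,\ \|W\tilde\beta\|_2\le\|W\beta\|_2\}.$$
The residual $\tilde r$ of any member of this set therefore satisfies

$$\|r-\tilde r\|^2\le\|\tilde r\|^2-\|r\|^2. \tag{3.4}$$

Taking $\tilde\beta=0$ shows that $\|r\|\le1$ and $\|y-r\|\le1$.

Put $\gamma=\eta^2/9$. Classify the nonzero minimizers by dividing the ranges of
$$\|r\|^2\in[0,1]\qquad\text{and}\qquad\log\frac{\|W\beta\|_1}{\|W\beta\|_2}\in[0,\tfrac12\log p]$$
into intervals of length at most $\gamma$. With one more class for $\beta=0$, there are at most $C\eta^{-4}\log p$ classes.

Let $\beta,\beta'$ be nonzero members of one class, with residuals $r,r'$ and with $\|W\beta'\|_1\le\|W\beta\|_1$. Then $\tilde\beta=e^{-\gamma}\beta'$ belongs to the convex set above. Its residual is $\tilde r=e^{-\gamma}r'+(1-e^{-\gamma})y$, so
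$$\|\tilde r-r'\|\le\gamma,\qquad\|\tilde r\|^2\le\|r'\|^2+\gamma\le\|r\|^2+2\gamma.$$
By (3.4), $\|r-r'\|\le\sqrt{2\gamma}+\gamma\le\eta$. ∎

Let $\mathcal E_K$ be the event that $\max_j\|u_j\|\le p$ and that, for some $\tau>0$, each of the sets

$$T=\{j\in S:m_j\le\tau w_j-1\},\qquad U=\{j\notin S:m_j\ge\tau w_j+1\}$$

has at least $K$ elements. On this event, $K$ nulls rank above $K$ markers.

**Lemma 2.** *Assume (A1) and $1\le s\le p/2$. For admissible weights, every $n$, and $0<\delta\le1$,*
$$P(\mathcal R(\delta)\cap\mathcal E_K)\le C\delta^{-8}p^5\,2^{-K}.$$
*For a single nonrandom pair $(\lambda_1,\lambda_2)$, the probability that $\mathcal E_K$ occurs and some minimizer is correct is at most $2^{1-K}$.*

*Proof.* Replace each $u_j$ by $\chi_ju_j$, where the $\chi_j$ are independent uniform signs. This preserves the law of the data and leaves the weights and $\mathcal E_K$ unchanged. Condition on all $(m_j,u_j)$, assume $\mathcal E_K$, and fix $\tau,T,U$.

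Suppose that $\hat\beta$ is correct, and put $g=\langle y,r\rangle$. By (3.2),
$$g=\|r\|^2+\sum_{j\in S}\hat\beta_j\langle x_j,r\rangle>\|r\|^2.$$

*Case 1: $\lambda_1\ge\tau g$.* For $j\in T$, (3.2) gives

$$\chi_j\langle u_j,r\rangle\ge(\tau w_j-m_j)g\ge g. \tag{3.5}$$

The reflected image $m_jy-\chi_ju_j$ therefore has inner product at most $m_jg\le\lambda_1w_j$ with $r$. It can be added as a predictor, with weight $w_j$ and coefficient zero, without violating the optimality conditions of the nonnegative problem. Thus $r$ is a residual of the nonnegative problem with predictors
$$\{x_j:j\in S\setminus T\}\ \cup\ \{m_jy+u_j,\ m_jy-u_j:j\in T\}.$$

This collection has at most $p$ members and does not depend on $(\chi_j)_{j\in T}$. Fix all the other signs. If two different choices of $(\chi_j)_{j\in T}$ both lead to Case 1 with $\|r\|\ge\delta$, then by (3.5) their residuals are at least $2\delta^2/p$ apart. Lemma 1 with $\eta=\delta^2/p$ allows at most $C\delta^{-8}p^4\log p$ such choices out of $2^{|T|}$.

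*Case 2: $\lambda_1<\tau g$.* For $j\in U$, (3.2) gives
$$\chi_j\langle u_j,r\rangle\le(\tau w_j-m_j)g\le-g.$$
Here $r$ is a residual of the nonnegative problem with predictors $\{x_j:j\in S\}$, which do not depend on $(\chi_j)_{j\in U}$. The same count applies. Adding the two cases proves the first claim.

For a fixed tuning pair, each of the two auxiliary problems has a unique residual. Since $g>0$, that residual determines the signs on $T$, or on $U$. This proves the second claim. ∎

Next we estimate the extreme weights. We write "whp" for "with probability tending to one". Put $D=\operatorname{sd}(\xi)=\operatorname{sd}(\zeta)$, which is independent of $Z$, and define $D_j$ likewise. With $q=1+2a$, assumption (A2) gives
$$-\log Ee^{-tD^2}=\tfrac12\sum_i\log(1+2t\kappa_i)\sim\frac{\pi(2\kappa t)^{1/q}}{2\sin(\pi/q)}\qquad(t\to\infty).$$
By de Bruijn's Tauberian theorem [2, Theorem 4.12.9], this is equivalent to the classical small ball estimate
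$$-\log P(D\le t)\sim b\,t^{-1/a}\quad(t\to0),\qquad b=a\,\kappa^{1/(2a)}\Big(\frac{\pi/q}{\sin(\pi/q)}\Big)^{q/(2a)}.$$
In particular, $1/D$ has moments of all orders.

We also use Gaussian concentration. If a mean zero Gaussian element $G$ of a Hilbert space has largest covariance eigenvalue $\Lambda$, then $\operatorname{Var}\|G\|\le\Lambda$ and
$$P\big(\big|\|G\|-E\|G\|\big|>t\sqrt\Lambda\big)\le2e^{-t^2/2}.$$
Since $D$ is at least the absolute value of its first principal coordinate, it follows that $-\log P(D\ge t)\sim t^2/(2\kappa_1)$ as $t\to\infty$.

Define
$$\underline D=(b/L)^a,\qquad\overline D=\sqrt{2\kappa_1\log s},\qquad R=h\overline D/\underline D.$$
For fixed $t,\theta>0$ we have

$$P(Z\ge\sqrt{2tL})=p^{-t+o(1)},\quad P(D\le\theta^{-a}\underline D)=p^{-\theta+o(1)},\quad P(D\ge t\overline D)=s^{-t^2+o(1)}. \tag{3.6}$$

Hence $\min_jD_j\sim\min_{j\notin S}D_j\sim\underline D$ and $\max_{j\in S}D_j\sim\overline D$ whp. Since $\zeta-\Pi\zeta=\xi-\Pi\xi$, concentration also gives, whp,

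$$\max_j\|\zeta_j\|=O(\sqrt L),\qquad\max_j\|\zeta_j-\Pi\zeta_j\|=O(e_n\sqrt L)=o(\underline D). \tag{3.7}$$

Thus $d_j\sim hD_j$ on $S$ and $d_j\sim D_j$ off $S$, uniformly. In particular, $R$ is asymptotically the ratio $\max_{j\in S}d_j/\min_{j\notin S}d_j$ mentioned in Section 2.

Let
$$c_a=\max_{0\le\theta\le1}\theta^a\sqrt{1-\theta}=\frac{(2a)^a}{(2a+1)^{a+1/2}}.$$
We claim that, whp,

$$\max_j|Z_j|/D_j\le(1+o(1))\,c_a\sqrt{2L}/\underline D. \tag{3.8}$$

To see this, fix an integer $N$. By (3.6), whp every $j$ satisfies
$$(\theta+1/N)^{-a}\underline D<D_j\le\theta^{-a}\underline D$$
for some $\theta\in\{0,1/N,\dots,1\}$, where $0^{-a}=\infty$. By independence and a union bound, whp every such $j$ also satisfies $Z_j^2\le2(1-\theta+1/N)L$. Letting $N$ grow proves (3.8).

The next lemma is a converse to Lemma 2. It shows that the ridge term lets the markers filter out the tissue structure.

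**Lemma 3.** *Assume (A1)–(A3). Let the weights be admissible, and suppose that $\max_{j\in S}|w_j/(h\omega_j)-1|\to0$ in probability, where either all $\omega_j=1$ or all $\omega_j=D_j$. Fix $\varepsilon>0$, and let $0<\tau\le L^{O(1)}$ be nonrandom. If whp*

$$m_j\ge\tau w_j+\varepsilon\sqrt L\quad(j\in S),\qquad|m_j|\le\tau w_j-\varepsilon\sqrt L\quad(j\notin S), \tag{3.9}$$

*then $P(\mathcal R)\to1$.*

*Proof.* Let $\omega=1$ or $\omega=D$ accordingly, and put $\Gamma=E[\zeta\otimes\zeta/\omega^2]$. Two applications of the Cauchy–Schwarz inequality give
$$\frac{2}{\pi E\omega^2}\operatorname{Var}\langle\zeta,v\rangle\le\langle v,\Gamma v\rangle\le\sqrt{3E\omega^{-4}}\,\operatorname{Var}\langle\zeta,v\rangle.$$
For $\rho>0$, let $v_\rho$ minimize $\rho\|v\|^2+\langle v,\Gamma v\rangle$ on the hyperplane $\langle y,v\rangle=1$. By (3.3), the minimum tends to zero with $\rho$. We may therefore fix $\rho$ so that $\operatorname{Var}\langle\zeta,v_\rho\rangle\le\varepsilon^2/16$. Then, whp,

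$$\max_j|\langle\zeta_j,v_\rho\rangle|\le\varepsilon\sqrt L/2. \tag{3.10}$$

On the same hyperplane, let $\hat v$ minimize

$$\rho\|v\|^2+\frac1s\sum_{j\in S}\Big(\frac{\langle x_j,v\rangle}{w_j}-\tau\Big)^2. \tag{3.11}$$

Put $f_j=u_j/w_j$ and $\alpha_j=m_j/w_j-\tau$. Up to a constant, (3.11) equals $\langle v,(\rho I+\hat\Gamma)v\rangle+2\langle\bar f,v\rangle$ on the hyperplane, where
$$\hat\Gamma=\frac1s\sum_{j\in S}f_j\otimes f_j,\qquad\bar f=\frac1s\sum_{j\in S}\alpha_jf_j.$$

By (3.7) and the hypothesis on the weights,
$$\|f_j-\zeta_j/\omega_j\|\le o(1)\,(1+\|\zeta_j/\omega_j\|)$$
uniformly on $S$, whp. The law of large numbers for Hilbert–Schmidt operators then gives $\hat\Gamma\to\Gamma$ in norm, in probability.

Introduce random signs as in Lemma 2. The mean of $\|\bar f\|^2$ over these signs is $s^{-2}\sum_{j\in S}\alpha_j^2\|f_j\|^2$, which is whp at most $L^{O(1)}/s$. So $\bar f\to0$ in probability.

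The quadratic forms above are bounded below by $\rho I$, so the constrained minimizer depends continuously on $(\hat\Gamma,\bar f)$. Hence $\|\hat v-v_\rho\|\to0$ in probability. Together with (3.7) and (3.10), this gives $\max_j|\langle u_j,\hat v\rangle|<\varepsilon\sqrt L$ whp. Now (3.9) implies
$$\gamma_j:=\frac{\langle x_j,\hat v\rangle}{w_j}-\tau>0\quad(j\in S),\qquad|\langle x_j,\hat v\rangle|<\tau w_j\quad(j\notin S).$$

The Lagrange condition for (3.11) is
$$\rho\hat v+\frac1s\sum_{j\in S}\frac{\gamma_j}{w_j}x_j=\ell y.$$
Taking the inner product with $\hat v$ gives $\ell=\rho\|\hat v\|^2+s^{-1}\sum_{j\in S}\gamma_j(\gamma_j+\tau)$, so $0<\ell\le L^{O(1)}$ whp. Set
$$\hat\beta_j=\frac{\gamma_j}{s\ell w_j}\quad(j\in S),\qquad\hat\beta_j=0\quad(j\notin S),\qquad\lambda_1=\frac{\rho\tau}\ell,\qquad\lambda_2=\rho s.$$
The residual is $r=\rho\hat v/\ell$, and (3.2) holds by substitution. Finally, $\|\hat v\|\ge1$ gives $\|r\|\ge\rho/\ell\ge e^{-L^2}$ for large $p$. ∎

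It remains to define the improved weights. Choose integers $k$ with $k/L\to\infty$ and $k^ae_n\sqrt L\to0$, as (A3) permits. Let $V\subset L^2(A)$ be a nonrandom $k$-dimensional space containing the constants. We require that the component of $\xi|_A$ orthogonal to $V$ have largest covariance eigenvalue $O(k^{-1-2a})$. The constants and the first $k-1$ eigenfunctions in (A2) span one such space. The *detrended weights* are

$$w_j=\operatorname{dist}(x_j|_A,V). \tag{3.12}$$

We call $\mu^*$ the *threshold* of a choice of weights if, for every $\varepsilon>0$, we have $P(\mathcal R)\to1$ when $\mu\ge(1+\varepsilon)\mu^*$ and $P(\mathcal R)\to0$ when $\mu\le(1-\varepsilon)\mu^*$.

**Theorem 4.** *In the model (3.1), assume (A1)–(A3).*

*(a) The standard deviation weights $w_j=d_j$ have threshold*
$$\mu_{\rm sd}=c_aR\,\sigma\sqrt{2L}=2c_ab^{-a}\sigma h\sqrt{\kappa_1\log s}\;(\log p)^{a+1/2}.$$

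*(b) Equal weights have threshold $\mu_{\rm en}=\sigma(\sqrt{2L}+h\sqrt{2\log s})$.*

*(c) Fix $\varepsilon>0$, and put*
$$\mu_{\rm mon}=\sigma\Big(\sqrt{2L\,(1-R^{-1/a})_+}+h\sqrt{2\log s}\Big).$$
*Consider weights $w_j=\phi(d_j)$, where $\phi$ is positive, nondecreasing and nonrandom, and may depend on $p$. If $\mu\le\mu_{\rm mon}-\varepsilon\sqrt L$, then $P(\mathcal R)\to0$ for every such $\phi$. If $\mu\ge\mu_{\rm mon}+\varepsilon\sqrt L$, then $P(\mathcal R)\to1$ for some such $\phi$.*

*(d) The detrended weights have threshold $\mu_{\rm det}=h\sigma(\sqrt{2L}+\sqrt{2\log s})$. If $\mu\le(1-\varepsilon)\mu_{\rm det}$ and $S$ is uniformly random, then every selection procedure that is invariant under positive rescaling of individual channels finds $S$ with probability tending to zero.*

*Below the stated levels, the probability of a correct minimizer also tends to zero along every nonrandom sequence of tuning pairs, with no restriction on the residual.*

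*Proof.* We may take $\varepsilon$ small. By Lemma 2, each failure statement for the WEN follows once $\mathcal E_K$ holds whp with $K=\lceil L^3\rceil$. The bound on $\|u_j\|$ in that event follows from (3.7). Each set of channels exhibited below has a binomial size whose mean is at least a fixed positive power of $s$. By (A3), it has at least $K$ members whp.

*(a)* Dividing a channel by $h$ divides its weight by $h$ and leaves the residuals and signs of (2.1) unchanged. We may thus replace $(\mu,h)$ by $(\mu/h,1)$. Put $\tau_*=c_a\sigma\sqrt{2L}/\underline D$. Then $\mu_{\rm sd}=\tau_*\overline D$ is of larger order than $\sqrt L$, while $m_j=\mu+O(\sqrt L)$ on $S$ whp.

If $\mu\ge(1+\varepsilon)\mu_{\rm sd}$, take $\tau=(1+\varepsilon/2)\tau_*$. Whp every marker satisfies $m_j-\tau d_j\ge\varepsilon\mu_{\rm sd}/3$. By (3.8), every null satisfies $\tau d_j-|m_j|\ge\varepsilon\tau_*\underline D/3$, which is a positive multiple of $\sqrt L$. Lemma 3 applies with $\omega_j=D_j$.

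If $\mu\le(1-\varepsilon)\mu_{\rm sd}$, take $\tau=(1-\varepsilon/2)\tau_*$. Let $\theta=2a/(2a+1)$, the maximizer in the definition of $c_a$. Whp the markers with $D_j\ge(1-\varepsilon/4)\overline D$ belong to $T$, and the nulls with
$$D_j\le\theta^{-a}\underline D,\qquad Z_j\ge(1-\varepsilon/4)\sqrt{2(1-\theta)L}$$
belong to $U$. Both sets are large enough by (3.6).

*(b)* We prove the claim for all admissible weights that are whp uniformly asymptotic to a common nonrandom value. A common factor is absorbed by the tuning parameters, so assume $w_j\sim h$.

Above the threshold, take $\tau h=(1+\varepsilon/2)\sigma\sqrt{2L}$. Whp, $\max_j|Z_j|\le\sqrt{2L}$ and $\min_{j\in S}Z_j\ge-\sqrt{2\log s}$. Hence Lemma 3 applies with $\omega_j=1$.

Below the threshold, take $\tau h=(1-\varepsilon/2)\sigma\sqrt{2L}$. Whp the markers with $Z_j\le-(1-\varepsilon)\sqrt{2\log s}$ belong to $T$, and the nulls with $Z_j\ge(1-\varepsilon/4)\sqrt{2L}$ belong to $U$.

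*(c)* Passing to subsequences, assume that $h\to h_0$ and $\min(1,R^{-1/a})\to\theta_0$. Note that $h_0>0$ forces $\theta_0=0$.

Suppose first that $\mu\le\mu_{\rm mon}-\varepsilon\sqrt L$. Then $\theta_0<1$, since otherwise $\mu_{\rm mon}=o(\sqrt L)$ and $\mu$ would be negative. For small $\varepsilon$,
$$M=\sigma\sqrt{2(1-\theta_0)L}-\varepsilon\sqrt L/2$$
is positive. It suffices to find $d_*>0$ such that $K$ markers satisfy $d_j\ge d_*$ and $m_j\le M-1$, while $K$ nulls satisfy $d_j\le d_*$ and $m_j\ge M+1$. Indeed, monotonicity then gives $\mathcal E_K$ with $\tau=M/\phi(d_*)$.

If $h_0>0$, take $d_*=h$ and a constant $t<1$ close to one. Use the markers with $D_j\ge2$ and $Z_j\le-t\sqrt{2\log s}$, and the nulls with $D_j\le h_0/2$ and $Z_j\ge t\sqrt{2L}$. Both conditions on $D_j$ have fixed positive probability.

If $h_0=0$, then whp every marker has $m_j\le\mu+o(\sqrt L)\le M-1$. Choose $\theta_0<\theta_1<\theta_2<1$ with
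$$\sigma\sqrt{2(1-\theta_2)}>\sigma\sqrt{2(1-\theta_0)}-\varepsilon/2.$$
Since $R\to\theta_0^{-a}$, there is $t\in(0,1)$ with $t^2\lim R>\theta_1^{-a}$. Take $d_*=t^2h\overline D=t^2R\underline D$. Use the markers with $D_j\ge t\overline D$, and the nulls with $D_j\le\theta_1^{-a}\underline D$ and $Z_j\ge\sqrt{2(1-\theta_2)L}$. Their expected numbers are $s^{1-t^2+o(1)}$ and $p^{\theta_2-\theta_1+o(1)}$.

Now suppose that $\mu\ge\mu_{\rm mon}+\varepsilon\sqrt L$. For a constant $t>1$, set $\phi(d)=h$ if $d\le th\overline D$, and $\phi(d)=hL$ otherwise. Whp every marker has weight $h$, and every null of weight $h$ has $D_j\le t^2R\underline D$. By (3.6) and a union bound, all these nulls satisfy
$$|Z_j|\le\sqrt{2(1-t^{-2/a}\theta_0)L}+o(\sqrt L).$$
Choose $t$ close to one, depending only on $\varepsilon,\sigma,a$, and put $\tau h=\sigma\sqrt{2(1-\theta_0)L}+\varepsilon\sqrt L/2$. Then (3.9) holds with $\varepsilon/4$ for the markers and for these nulls. It holds for the remaining nulls because there $\tau w_j\ge\varepsilon L^{3/2}/2$. Lemma 3 applies.

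*(d)* As in (a), we may assume $h=1$. Let $w_0^2=E\operatorname{dist}(\xi|_A,V)^2$. Since $V$ contains the constants, the optimality of principal components gives $w_0^2\ge\sum_{i>k}\kappa_i$, and this sum is of order $k^{-2a}$. Gaussian concentration and (3.7) give, whp,
$$\max_j|w_j-w_0|=O(k^{-a-1/2}\sqrt L)+O(e_n\sqrt L)=o(w_0).$$
The threshold now follows from the proof of (b).

A scale-invariant procedure has the same output at $(\mu,h)$ as at $(\mu/h,1)$, so we again take $h=1$. Reveal all pairs $(m_j,\zeta_j)$ to the procedure. The posterior probability of $S$ is proportional to $\exp(\mu\sigma^{-2}\sum_{j\in S}m_j)$. The best guess therefore consists of the indices of the $s$ largest $m_j$. When $\mu\le(1-\varepsilon)\mu_{\rm det}$, the sets exhibited in (b) show that $\min_{j\in S}m_j<\max_{j\notin S}m_j$ whp, so this guess is wrong. ∎

**Remark 5.** If also $e_n=o(s^{-a-1/2})$, then Theorem 4 holds for $\mathcal R(0)$, that is, for all tuning pairs simultaneously.

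To prove this, consider the first $2s$ standardized principal coordinates in (A2) of the fields $\xi_j$, $j\in S$. They form a $2s\times s$ standard Gaussian matrix, whose least singular value exceeds $\sqrt s/3$ whp. Hence
$$\operatorname{sd}\Big(\sum_{j\in S}\beta_j\xi_j\Big)\ge\tfrac13\sqrt{s\kappa_{2s}}\,\|\beta\|_2\qquad\text{for all }\beta.$$
By Markov's inequality, $\sum_{j\in S}\|\xi_j-\Pi\xi_j\|^2=o(s^{-2a})$ whp. Every fit supported on $S$ therefore has $\operatorname{sd}(r)\ge c\,hs^{-a}\|\beta\|_2$ for a constant $c>0$. If $\|r\|\le1/2$, then $\|\sum_j\beta_jx_j\|\ge1/2$, so $\|\beta\|_2\ge s^{-1/2}L^{-O(1)}$. In all cases $\|r\|\ge s^{-a-1/2}L^{-O(1)}>e^{-L^2}$.

## 4. Algorithm and Example

### 4.1. Detrended WEN Algorithm

The improvement in Theorem 4(d) changes only the computation of the weights.

**Algorithm (Detrended WEN)**

1. Choose a space $V$ of spatial trends on the cancer area, as in (3.12).
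2. Regress each ion image on $V$ over the cancer area, and let $w_j$ be the root mean square residual.
3. Solve (2.1) with these weights over a range of $(\lambda_1,\lambda_2)$.

Unlike the plain standard deviation, these weights depend on the positions of the pixels within the cancer area. Under (A1)–(A3), they lower the required contrast by the factor
$$\frac{\mu_{\rm sd}}{\mu_{\rm det}}=\frac{c_a\sqrt{2\kappa_1\log s}}{1+\sqrt{\log s/\log p}}\Big(\frac{\log p}{b}\Big)^a.$$
This factor tends to infinity and does not depend on $h$. By Theorem 4(d), no scale-invariant procedure gains more.

### 4.2. Matérn Tissue Structure

Let the two areas be disjoint congruent closed squares with regular pixel grids. Let $\xi$ be a Matérn field of smoothness $\nu>0$, with spectral density proportional to $(1+|z|^2)^{-\nu-1}$.

Its reproducing kernel Hilbert space is the Sobolev space $H^{\nu+1}(\mathbb R^2)$. This space contains a smooth function $f$ equal to $y$ on $\Omega$. The reproducing property bounds $\langle y,v\rangle^2$ by a constant times $\|f\|_{H^{\nu+1}}^2\operatorname{Var}\langle\xi,v\rangle$, which proves (A1).

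By Widom's theorem [19], the covariance eigenvalues on a square are asymptotic to a constant times $i^{-\nu-1}$. Subtracting the average is a finite rank perturbation, so (A2) holds with $a=\nu/2$. The field is Hölder continuous in mean square, so $e_n$ decays as a power of $n$. The pixel condition in (A3) therefore holds once $n$ exceeds a suitable power of $\log p$.

For $V$ one may take the piecewise polynomials of a fixed degree at least $\nu$ on a regular partition of $A$. These satisfy
$$\operatorname{dist}(f|_A,V)=O(k^{-(\nu+1)/2})\,\|f\|_{H^{\nu+1}}$$
for all $f\in H^{\nu+1}$ [7]. The largest eigenvalue of the residual covariance is the supremum of $\operatorname{dist}(f|_A,V)^2$ over the unit ball of the reproducing kernel space. It is therefore $O(k^{-\nu-1})$, as required. This choice of $V$ needs no estimate of the covariance.

For $\nu=1$ we have $a=c_a=1/2$ and $b=\pi^2\kappa/8$, so
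$$\mu_{\rm sd}=\frac{2\sqrt2}{\pi}\,\sigma h\sqrt{\kappa_1/\kappa}\;\sqrt{\log s}\,\log p.$$
For fixed $h$, the ratio $\mu_{\rm sd}/\mu_{\rm en}$ diverges. The two methods are comparable only when $h$ is of order $(\log s\,\log p)^{-1/2}$. Table 1 describes that regime.

**Table 1.** Limiting thresholds in units of $\sigma\sqrt{2\log p}$, for $\nu=1$ and $R\to R_0\in(0,\infty)$.

| Weights | Threshold |
|---|---|
| Equal | $1$ |
| Standard deviation | $R_0/2$ |
| Best nondecreasing function of the standard deviation | $\sqrt{(1-R_0^{-2})_+}$ |
| Detrended standard deviation | $0$ |

In this example, the weights of [9] improve on the elastic net exactly when $R_0<2$. They are optimal among nondecreasing functions of the standard deviation only at $R_0=\sqrt2$.
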